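# Implementing the Wisdom of the Crowd without Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planner recommends actions with unknown rewards to $T$ myopic agents and wants to maximize their welfare. The standard model lets her commit to a policy. We remove this assumption and make all communication cheap talk. If the planner observes rewards directly, learning collapses already with two independent deterministic actions: under a mild support condition, every equilibrium has a welfare loss linear in $T$. If she hears of rewards only through voluntary reviews, learning can be restored. For any number of actions, arbitrary bounded reward noise, and independent priors that satisfy a non-dominance condition, there is an exact perfect Bayesian equilibrium whose total welfare is within $O(\log T)$ of the first best. The gap is $O(1)$ for deterministic rewards. The constants depend on the priors. In this equilibrium a few agents withhold their reviews at random, which restrains the planner's wish to experiment.

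## 1 Introduction

Kremer, Mansour and Perry (2014), henceforth KMP, showed how a recommendation platform can get selfish users to experiment. The platform mixes a little exploration into advice that is otherwise good, and a user who cannot tell which kind he has received prefers to comply. The scheme works only if the platform rations its experiments. Yet a benevolent platform would like to run them at once, and a user who sees a single recommendation cannot catch it doing so. Commitment is therefore a strong assumption, especially when the algorithm is secret and the data are private. We ask whether the wisdom of the crowd can be implemented without it.

The answer turns on a difference between KMP's two leading examples. Waze measures a driver's speed automatically. TripAdvisor learns about a hotel stay only if the guest chooses to write about it. With commitment, the first technology is at least as good as the second. Without commitment, the second can be far better.

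In Section 3 the planner observes rewards, as in KMP's basic model. There are two independent deterministic actions, and the one with the lower prior mean always has a chance of beating the other. Without discounting, the expected number of agents who ever take that action is bounded by a constant in every equilibrium. The planner is then asymptotically no better than having no planner. With discounting, a constant fraction of the gain from learning is still lost.

Our main result, in Section 4, concerns a planner who depends on reviews. Nobody can commit, no message is verifiable, and there are no transfers. There are $K$ actions with independent priors and rewards in $[0,1]$, and we assume that the mean reward of each action can fall below the lowest prior mean. Let $L^*$ be the Bayesian regret of an optimal planner who dictates actions and sees all rewards. We prove that some perfect Bayesian equilibrium has regret at most
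$$L^*+C\,\bigl(1+\min\{L^*,\ln T\}\bigr),$$
where $C$ depends only on the priors. The same holds for every discount factor, with the effective horizon in place of $T$. In particular, KMP's bounded total loss for deterministic rewards is attained without commitment. For independent priors with atomless means, the non-dominance assumption can be dropped if the benchmark is the best policy under commitment. Commitment is then worth $O(\log T)$ in total.

The reason is that silence taxes exploration but not exploitation. If today's agent may fail to write a review, an experiment on him is as costly as before and less informative, while good advice is as valuable as before. The difficulty is that we need *every* agent to trust a planner who solves a finite-horizon bandit problem exactly, and no usable description of that solution is available. We therefore use a fixed-point argument to place a limited budget of silence on the dates at which she is most tempted to explore. We then show that an optimizing planner cannot be strongly tempted at all of those dates.

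Section 5 treats correlated priors whose density is bounded above and away from zero. There the equilibrium regret is $O(1+L^*)$. Our positive results assert that a good equilibrium exists. Uninformative equilibria exist as well, as in any cheap-talk game.

### 1.1 Related Literature

Exploration through recommendations was introduced by KMP and by Che and Hörner (2018). For stochastic rewards and many actions, Mansour, Slivkins and Syrgkanis (2020) make any bandit algorithm incentive compatible at the cost of a constant factor in regret. Sellke and Slivkins (2021) show that Thompson sampling is incentive compatible after a warm start, and they characterize the actions that can be explored. Our assumption on priors is essentially their pairwise non-dominance condition, and our Lemma 5 follows their idea of using submartingales to preserve incentives. These results assume commitment and observed rewards. Sellke and Slivkins name both as standing assumptions and leave the elicitation of reviews outside their scope. We drop both assumptions and still match the optimal unconstrained policy up to an additive logarithmic term.

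Immorlica, Mao, Slivkins and Wu (2020) reduce the trust required of agents by showing each of them a subset of past reviews. Their subsets are fixed in advance, the disclosed data are genuine, and their agents follow a frequentist behavioral model. Our agents are Bayesian, and our planner may say anything.

The closest study of cheap talk in this setting is Smirnov and Starkov (2025). Their altruistic reviewers want later consumers to experiment, and this conflict makes reviews noisy. The same conflict drives our Section 3. They have no central planner with a private memory, and they characterize communication rather than implement the first best.

More broadly, we compare cheap talk (Crawford and Sobel 1982) with persuasion (Kamenica and Gentzkow 2011). Fischer and Stocken (2001) and Ivanov (2010) showed in static models that limiting a sender's information can improve communication. Here the limit is temporary, is enforced in equilibrium by the receivers, and works by changing the sender's return to experimenting. Jain (2026) partially restores commitment through repeated interaction with one receiver, whereas each of our receivers acts once.

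## 2 Model

There are actions $1,\dots,K$. Action $i$ has an unknown reward distribution $D_i$ on $[0,1]$, with mean $\theta_i$. The vector $D=(D_1,\dots,D_K)$ is drawn from a commonly known prior. Except in Section 5, its coordinates are independent. Write $\mu_i=E[\theta_i]$ and $\theta^*=\max_i\theta_i$. Rewards are *deterministic* if every $D_i$ is a point mass.

Agents $t=1,\dots,T$ arrive in order. Agent $t$ knows $t$, receives a private message from the planner, and observes nothing else. He takes an action $A_t$ and obtains a fresh draw from $D_{A_t}$, which is his payoff. The planner observes $A_t$. We consider two games.

- In the **observation game**, she also observes the reward.
- In the **review game**, she does not. After seeing his reward, the agent sends her a costless and unverifiable review, which may be silence.

The sets of messages and reviews are finite. Our negative result holds for all such sets, and our positive results use sufficiently large ones. No player can commit.

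The planner maximizes the expected sum of rewards, weighted by $\beta_t=\gamma^{t-1}$ for some $\gamma\in(0,1]$. Equivalently, she minimizes the *loss*, or Bayesian regret,
$$L=\sum_{t=1}^T\beta_t\,E[\theta^*-\theta_{A_t}].$$
Let $H=\sum_t\beta_t\le T$ be the effective horizon. The case $\gamma=1$, $H=T$ is KMP's main objective. The *first-best loss* $L^*$ is the infimum of $L$ over all policies that dictate actions and observe rewards.

In a *perfect Bayesian equilibrium*, every player acts optimally at every information set given his or her beliefs, and beliefs follow Bayes' rule on the equilibrium path.

Our main result uses the following condition.

**Assumption 1.** $\Pr[\theta_i<\min_j\mu_j]>0$ for every action $i$.

It holds, for example, whenever each $\theta_i$ has full support on $[0,1]$. Some such condition is needed even with commitment, as the proof of Corollary 13 shows.

## 3 Collapse When Rewards Are Observed

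Consider two deterministic actions and let $g(r)=E[(\theta_2-r)^+]$. This is the gain per agent from knowing $\theta_2$ when $\theta_1=r$ and action 1 would otherwise be used.

**Theorem 1.** *Let $K=2$, with independent deterministic rewards, $\mu_1>\mu_2$, and $g(\theta_1)>0$ almost surely. There is a constant $\rho$, depending only on the priors, such that every Nash equilibrium of the observation game satisfies*
$$L\ \ge\ E[(\theta_2-\theta_1)^+]\left(\frac{H-1}{1+\rho}-\rho\right).$$
*If $\gamma=1$, the expected number of agents who take action 2 is at most $1+\rho$.*

**Proof.** Let $J=\{r: g(r)>0,\ r-\mu_2\le\rho g(r)\}$. By dominated convergence we can fix $\rho>0$ such that
$$E[(\mu_2-\theta_1)\mathbf 1\{\theta_1\in J\}]<0.\tag{1}$$
If action 2 is never taken, both claims are immediate. Otherwise let $\tau$ be the first date at which it is taken with positive probability. Then $\tau\ge2$, and at $\tau$ the planner knows $r=\theta_1$ and nothing about $\theta_2$.

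Let $u_s$ be the largest probability with which any message induces agent $s$ to take action 2. Since $\mu_1>\mu_2$, some message induces him to take action 1 for sure. Suppose action 2 is first taken at date $s$ and the planner continues optimally. Her gain relative to using action 1 forever is
$$v_r(s)=\beta_s(\mu_2-r)+g(r)\sum_{s'>s}\beta_{s'}u_{s'}.$$
Put $v_r(\infty)=\beta_\infty=0$. If action 2 is not taken at $\tau$, an optimal continuation first induces it at some random date $\sigma\in\{\tau+1,\dots,T,\infty\}$, whose law depends on $r$.

Suppose that $v_r(\tau)>E[v_r(\sigma)]$ for every $r\in J$. Then almost all these types induce action 2 at date $\tau$ with probability $u_\tau>0$. Almost all other types have $r>\mu_2$. By (1), agent $\tau$ would gain by always taking action 1, a contradiction. Hence some $r\in J$ has $v_r(\tau)\le E[v_r(\sigma)]$. For this $r$, dividing by $g(r)$ gives
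$$Q:=\sum_{s>\tau}\beta_su_s\Pr[\sigma\ge s]\ \le\ \rho\,(\beta_\tau-E[\beta_\sigma]).\tag{2}$$
Also $\Pr[\sigma=s]\le u_s\Pr[\sigma\ge s]$, so $E[\beta_\sigma]\le Q$. It follows that $E[\beta_\sigma]\le\beta_\tau\rho/(1+\rho)$ and $Q\le\rho$.

If $\gamma=1$, then $\Pr[\sigma=\infty]>0$, and (2) yields $\Pr[\sigma=\infty]\sum_{s>\tau}u_s\le\rho\Pr[\sigma=\infty]$. This proves the second claim.

For the first claim, let $H'=\sum_{s>\tau}\beta_s$. Since $\sum_{s>\sigma}\beta_s\le(\beta_\sigma/\beta_\tau)H'$, we have $\sum_{s>\tau}\beta_s\Pr[\sigma\ge s]\ge H'/(1+\rho)$. Therefore
$$\sum_{s>\tau}\beta_s(1-u_s)\ \ge\ \frac{H'}{1+\rho}-\rho .$$
Whatever the rewards, agents $s<\tau$ take action 1 for sure, and agents $s>\tau$ take it with probability at least $1-u_s$. Summing their losses on the event $\theta_2>\theta_1$ gives the bound. □

## 4 Equilibrium with Voluntary Reviews

We begin with an example and then reduce the game to a decision problem for the planner (Section 4.2). An agent obeys if the planner's expected sacrifice at his date is small compared with the benefit of her information (Section 4.3). An opening phase with rare reviews creates this benefit (Section 4.4). A bounded budget of silence keeps the sacrifice small afterwards (Section 4.5). Section 4.6 puts the pieces together. Assumption 1 is in force until Corollary 13.

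### 4.1 Example

Let rewards be deterministic, with $\theta_1$ equally likely to be $0.3$ or $0.75$, and $\theta_2$ equally likely to be $0$ or $1$. Take $\gamma=1$ and $T\ge6$. Theorem 1 applies with $\rho=2$. So when rewards are observed, at most three agents take action 2 in expectation, although it is the better action half the time.

In the review game, let agent 1 take action 1 and let later agents obey. Everyone reports truthfully, except that agent 2 stays silent with probability $1/2$.

If $\theta_1=0.3$, the planner recommends action 2 until she learns its reward. If $\theta_1=0.75$, an experiment costs $0.25$ and gains $0.125$ for each later agent, so it is worthwhile at date 3. Trying at date 2 as well costs $0.25$ and returns only $\frac12(0.25+0.125)$. She therefore waits.

Agent 2 thus receives honest advice. Agent 3's expected gain from obeying a recommendation of action 2, multiplied by its probability, is
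$$\tfrac12\left(\tfrac12\cdot0.2+\tfrac12\cdot0.35\right)-\tfrac12\cdot0.25>0.$$
Since $\mu_1>\mu_2$, he also obeys a recommendation of action 1. From agent 4 on, everyone takes the better action. One agent's possible silence has made the planner credible.

### 4.2 Preliminary

A *$k$-rating* of an action is obtained by drawing a reward and rounding it randomly, without bias, to an adjacent point of $\{0,1/k,\dots,1\}$. A 1-rating is called *binary*. Fine ratings are almost as useful as exact rewards. The proof of this fact is in the appendix.

**Lemma 2.** *For every $T$ and $\gamma$ there is a $k$ such that some policy that dictates actions and observes only $k$-ratings has loss at most $L^*+1$.*

Fix this $k$. A *schedule* consists of an integer $n$ and probabilities $q_1,\dots,q_T$. Agent $t$ tosses an independent coin and writes a review with probability $q_t$. Otherwise he is silent. His review is a binary rating of his reward if $t\le n$, and a $k$-rating if $t>n$.

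A schedule defines a finite decision problem in which the planner chooses the actions and receives these reviews. A *policy* is a mixture over her finitely many pure strategies in this problem, and it is *optimal* if it minimizes $L$. A policy is *incentive compatible* (IC) if
$$E[(\theta_i-\theta_j)\mathbf 1\{A_t=i\}]\ge0\qquad\text{for all }t,i,j.$$

**Lemma 3.** *If a policy is both optimal and IC for some schedule, then its outcome is that of a perfect Bayesian equilibrium of the review game.*

**Proof.** Messages are actions. Agent $t$ obeys every message that is sent to him with positive probability, which is optimal by IC. After any other message he adopts the beliefs and action that he has after some fixed on-path message. He reviews according to the schedule, which is optimal because reviews do not affect his payoff.

Any strategy of the planner now induces a policy in the decision problem. The given policy is therefore a best response, and so it is optimal at every history that it reaches. At other histories, she treats reviews as ratings of the observed actions, disregards impossible reviews, and continues optimally. □

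Silence carries no information. The planner's posterior thus depends only on the list $h$ of ratings she has received, and not on the schedule or her policy. Write $m_h(i)=E[\theta_i\mid h]$. An action that maximizes $m_h$ is a *leader*, and the *lead* of action $i$ is
$$\ell_i(h)=\bigl(m_h(i)-\max_{j\ne i}m_h(j)\bigr)^+ .$$
Let $h_t$ be the list at the start of date $t$. The expected loss at date $t$ is $d_t+s_t$, where
$$d_t=E\bigl[\theta^*-\max_im_{h_t}(i)\bigr],\qquad s_t=E\bigl[\max_im_{h_t}(i)-m_{h_t}(A_t)\bigr].$$
Both terms lie in $[0,1]$. The first is due to ignorance. The second is the planner's deliberate *sacrifice*.

### 4.3 Incentive-Compatibility Constraints

The next lemma is a $K$-action form of KMP's comparison of exploitation with exploration.

**Lemma 4.** *If $s_t\le E[\ell_i(h_t)]$ for every $i$, then the IC constraints of agent $t$ hold.*

**Proof.** For $j\neq i$, writing $m=m_{h_t}$, we have pointwise
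$$(m(i)-m(j))\mathbf 1\{A_t=i\}\ \ge\ \ell_i(h_t)-\bigl(\max_am(a)-m(A_t)\bigr).$$
Indeed, the right side equals $m(i)-\max_{a\ne i}m(a)$ if $A_t=i$, and is nonpositive otherwise. Take expectations. □

With three or more actions, expected leads can shrink as information arrives. We need a lower bound that cannot. A *greedy rule* collects binary ratings one at a time, always of a current leader, and breaks ties as an arbitrary function of the past.

**Lemma 5.** *There are an integer $N\ge1$, a number $\varphi\in(0,1]$, and functions $\Psi_1,\dots,\Psi_K$ of the list, all depending only on the prior, such that for every $i$:*

1. *$0\le\Psi_i\le\ell_i$;*
2. *adding a rating of any action, of any fineness, to any list does not decrease $\Psi_i$ in expectation;*
3. *the list $h$ of the first $N$ ratings of any greedy rule satisfies $E[\Psi_i(h)]\ge\varphi$.*

**Proof.** Define
$$\Psi_i(h)=\int_0^1(m_h(i)-c)^+\prod_{j\ne i}(c-m_h(j))^+\,dc .$$
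The integrand is at most 1, and it is positive exactly when $\max_{j\ne i}m_h(j)<c<m_h(i)$. This gives (1), and shows that $\Psi_i>0$ whenever $i$ is the unique leader. By independence, a rating of one action changes only that action's posterior mean, and preserves it in expectation. Since $\Psi_i$ is convex in each posterior mean separately, (2) follows.

After $z$ zeros, the posterior mean of action $j$ is $E[\theta_j(1-\theta_j)^z]/E[(1-\theta_j)^z]$. This converges to the essential infimum of $\theta_j$. By Assumption 1 there is a $Z$ such that, for every $j$, it is below $\min_a\mu_a$ when $z=Z$. Let $N=(K-1)Z+1$.

Fix a greedy rule. Consider the path on which every rating of $i$ is 1 and every other rating is 0. Along this path the posterior mean of $i$ never falls, so each $j\ne i$ is rated at most $Z$ times. Hence $i$ is rated at some step, at which it is a leader. Assumption 1 implies that $\theta_i$ is not constant, so the first 1 raises its posterior mean strictly. From then on $i$ is the unique leader, and $\Psi_i>0$ at the end of the path.

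The path has probability $E[\theta_i^{n_i}]\prod_{j\ne i}E[(1-\theta_j)^{n_j}]>0$, where $n_a$ counts the ratings of $a$. Only finitely many such paths exist, which proves (3). □

We now fix the parameters. Choose $\eta\in(0,\varphi]$ smaller than every positive difference $m_h(i)-m_h(j)$ over the finitely many possible lists of fewer than $N$ binary ratings. Put
$$\varepsilon=\frac\varphi2\Bigl(\frac{\eta}{4N}\Bigr)^N .$$
These numbers depend only on the prior. Next put
$$\nu=\lceil32\varepsilon^{-2}\ln(2KH)\rceil,\qquad \Gamma=\min\{L^*+1,\ K\nu+2\},\qquad n=N+\lceil5\Gamma e^{4/\varepsilon}/\varepsilon\rceil .\tag{3}$$

In Sections 4.4 and 4.5 we assume that $H>2n$. Then $T>n$. Since $H(1-\gamma)\le1$, we also have $\beta_t\ge1-n(1-\gamma)\ge1/2$ for $t\le n$.

We call dates $1,\dots,n$ the *opening*, and consider the schedules
$$q_t=\frac{\eta}{4n}\quad(t\le n),\qquad q_t=1-w_t\quad(t>n),$$
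where $w$ belongs to
$$W=\Bigl\{w\in[0,1]^{\{n+1,\dots,T\}}:\ \sum_{t>n}\beta_tw_t\le n\Bigr\}.$$

### 4.4 The Opening

Because the budget of silence is limited, the planner can always *catch up*. Take any procedure that requests $k$-ratings one at a time. Starting at date $n+1$, she can run it by repeating each requested action until it is reviewed. Request $j$ is then answered no earlier than date $n+j$. The silent dates add at most $\sum_{t>n}\beta_tw_t\le n$ to her expected loss. She can also answer a request for a binary rating, by rounding a $k$-rating once more.

It follows that an early review is worth $O(n)$, however long the horizon is.

**Lemma 6.** *Let $w\in W$. At every opening history that an optimal policy reaches with positive probability, it chooses an action whose posterior mean is within $\eta$ of a leader's.*

**Proof.** Let $U(h)$ be the least expected loss over dates $t+1,\dots,T$ for a planner who holds the list $h$. Let
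$$V(a)=U(h)-E[\,U(h\text{ with one more binary rating of }a)\mid h\,].$$
At date $t\le n$, an optimal policy maximizes $\beta_tm_h(a)+q_tV(a)$. A rating can be ignored, so $V(a)\ge0$.

We claim that $V(a)\le2n$. A planner who holds only $h$ can act arbitrarily through date $n$, losing at most $n-1$. She then catches up with the following procedure. First obtain a binary rating of $a$. Then simulate, from date $t+1$, the optimal policy for the enlarged list, using private coins to decide which ratings that policy sees.

The first answered request costs at most 1, and the silent dates cost at most $n$. Each simulated date is carried out at a later real date, if at all. Since $\theta^*-\theta_i\ge0$ and the weights are nonincreasing, these dates cost no more in expectation than the simulated policy does. This proves the claim.

The chosen action therefore trails a leader by at most $2nq_t/\beta_t\le\eta$. □

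**Lemma 7.** *Let $w\in W$. Under every optimal policy, the IC constraints hold for all $t\le n$. Moreover, $E[\ell_i(h_t)]\ge\varepsilon$ for all $i$ and all $t>n$.*

**Proof.** Let $F_t$ be the event that at least $N$ of the agents $1,\dots,\min\{t-1,n\}$ write reviews. By Lemma 6 and the choice of $\eta$, the policy chooses a leader at every opening date at which it holds fewer than $N$ ratings. Hence
$$s_t\le\eta\Pr[F_t]\qquad(t\le n).$$

Now condition on the planner's pure strategy and on a realization of all the review coins that lies in $F_t$. These are independent of $D$ and of the ratings. The first $N$ ratings are then collected by a greedy rule, so Lemma 5 gives
$$E[\ell_i(h_t)]\ge E[\Psi_i(h_t)]\ge\varphi\Pr[F_t]\qquad\text{for all }t.$$
Since $\eta\le\varphi$, Lemma 4 applies to every $t\le n$. For $t>n$,
$$\Pr[F_t]\ge\binom nN\Bigl(\frac\eta{4n}\Bigr)^N\Bigl(1-\frac\eta{4n}\Bigr)^n\ge\frac12\Bigl(\frac\eta{4N}\Bigr)^N .\qquad\square$$

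It is essential that $\varepsilon$ does not depend on $n$. We are free to enlarge the budget of silence without reducing the sacrifice that later agents tolerate.

### 4.5 Placing the Silence

It remains to find $w$ and an optimal policy with $s_t\le\varepsilon$ at every $t>n$. Discouraging exploration at one date may move it to another, so we choose all the $w_t$ together.

**Lemma 8.** *There are $w\in W$ and a policy that is optimal for $w$ with the following property. Let $\lambda=\max_{t>n}s_t$ and $S=\{t>n:w_t>0\}$. If $\lambda>0$, then $s_t=\lambda$ for all $t\in S$, and $\sum_{t\in S}\beta_t\ge n$.*

**Proof.** Let $X$ be the simplex of policies. The functions $L(x,w)$ and $s_t(x,w)$ are linear in $x\in X$ and polynomial in $w$. Consider the correspondence
$$(x,w)\ \mapsto\ \operatorname*{argmin}_{x'\in X}L(x',w)\ \times\ \operatorname*{argmax}_{w'\in W}\sum_{t>n}\beta_tw'_t\,s_t(x,w).$$
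It has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $(x,w)$.

Suppose that $\lambda>0$, and pick $t'>n$ with $s_{t'}=\lambda$. At a date with no chance of a review, an optimal policy chooses a leader. Hence $w_{t'}<1$.

If the budget in $W$ were slack, raising $w_{t'}$ would increase the second objective. If some $t\in S$ had $s_t<\lambda$, so would shifting budget from $t$ to $t'$. Thus $s_t=\lambda$ on $S$, and $\sum_{t\in S}\beta_t\ge\sum_t\beta_tw_t=n$. □

Fix this $w$ and this policy. Every date after the opening that is not in $S$ yields a review for sure. The planner could therefore move all her exploration to those dates. The next lemma records that she does not gain by doing so.

**Lemma 9.** *For $t\in S$, let $S_t=\{u\in S:u\ge t\}$. Then*
$$\sum_{u\in S_t}\beta_u(d_u+s_u)\ \le\ \Bigl(d_t+\frac\varepsilon2\Bigr)\sum_{u\in S_t}\beta_u+\Gamma .\tag{4}$$

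**Proof.** Consider a deviation that begins at date $t$. At every date in $S_t$, the planner recommends a fixed leader of $h_t$ and ignores any review. The expected loss from these dates is $d_t\sum_{u\in S_t}\beta_u$.

At the other dates from $t$ on, she runs the policy of Lemma 2 from scratch, at an expected loss of at most $L^*+1$. The deviation cannot be profitable, and the original losses outside $S_t$ are nonnegative. This proves (4) with $L^*+1$ in place of $\Gamma$.

A different use of the other dates proves (4) with $K\nu+2$ in place of $\Gamma$. The planner first tests each action $\nu$ times. She then imitates her original policy, but skips actions that the tests show to be bad. The details are in the appendix. □

Inequality (4) says that a sustained sacrifice on $S$ must be repaid by a fall in ignorance. Since ignorance lies in $[0,1]$, this cannot go on for long.

**Lemma 10.** $\lambda\le\varepsilon$.

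**Proof.** Suppose that $\lambda>\varepsilon$. List $S$ backward as $t_1>t_2>\dots>t_M$, and put
$$B_j=\sum_{i\le j}\beta_{t_i},\qquad\bar d_j=\frac1{B_j}\sum_{i\le j}\beta_{t_i}d_{t_i}\in[0,1].$$
By Lemma 8, $B_M\ge n$ and the sacrifice equals $\lambda$ throughout $S$. So (4) at $t=t_j$ gives
$$d_{t_j}-\bar d_j\ \ge\ \frac\varepsilon2-\frac\Gamma{B_j}.$$
Let $j_0$ be the first index with $B_{j_0}\ge4\Gamma/\varepsilon$. Then $B_{j_0}\le4\Gamma/\varepsilon+1\le5\Gamma/\varepsilon$. For $j>j_0$,
$$\bar d_j-\bar d_{j-1}=\frac{\beta_{t_j}}{B_{j-1}}\,(d_{t_j}-\bar d_j)\ \ge\ \frac\varepsilon4\ln\frac{B_j}{B_{j-1}} .$$
Summing over $j$ yields
$$1\ \ge\ \frac\varepsilon4\ln\frac{B_M}{B_{j_0}}\ \ge\ \frac\varepsilon4\ln\frac{n\varepsilon}{5\Gamma}.$$
The right side exceeds 1 by (3), a contradiction. □

### 4.6 The Equilibrium

We can now state the main result.

**Theorem 11.** *Let the priors be independent and satisfy Assumption 1. There is a constant $C$, depending only on the priors, such that for every $T$ and every $\gamma\in(0,1]$ the review game has a perfect Bayesian equilibrium with*
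$$L\ \le\ L^*+C\,\bigl(1+\min\{L^*,\ln H\}\bigr).$$
*On the equilibrium path, every agent follows the recommendation and every review is an unbiased rounding of the reward. The expected discounted number of silent agents is at most $C(1+\min\{L^*,\ln H\})$.*

**Proof.** By (3), $2n+1\le C(1+\min\{L^*,\ln H\})$ for a suitable $C$.

If $H\le2n$, let all agents be silent and let the planner recommend an action with the highest prior mean. Lemma 3 applies. Both the loss and the discounted number of silent agents are at most $H$.

If $H>2n$, take the schedule and optimal policy of Lemma 8. The policy is IC in the opening by Lemma 7. For $t>n$, Lemmas 7 and 10 give $s_t\le\varepsilon\le E[\ell_i(h_t)]$ for all $i$, so it is IC there by Lemma 4. Lemma 3 now provides the equilibrium.

The planner could act arbitrarily in the opening and then catch up with the policy of Lemma 2. As her policy is optimal, $L\le n+n+(L^*+1)$. The expected discounted number of silent agents is at most $2n$. □

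**Corollary 12.** *Under the hypotheses of Theorem 11, with $\gamma=1$:*

1. *If rewards are deterministic, the equilibrium loss is bounded independently of $T$.*
2. *If $L^*/\ln T\to\infty$, the ratio of the equilibrium loss to the first-best loss tends to 1.*

**Proof.** For (1), trying each action once shows that $L^*\le K$. Part (2) is immediate. □

The case in (2) is the usual one for noisy rewards: under the regularity conditions of Lai (1987), $L^*$ has order $(\ln T)^2$.

Theorems 1 and 11 both apply to two deterministic actions with independent, atomless, full-support priors and distinct means. There, taking away the planner's ability to observe rewards lowers the best equilibrium loss from order $T$ to order 1.

Finally, we compare the equilibrium with the best mechanism under commitment. This comparison does not need Assumption 1.

**Corollary 13.** *Let the priors be independent and let each $\theta_i$ be atomless. Consider the highest welfare available to a planner who can commit and who observes rewards. The review game has a perfect Bayesian equilibrium whose total welfare is at most $C(1+\ln H)$ below it, and at most $C$ below it if rewards are deterministic. The constant $C$ depends only on the priors.*

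**Proof.** Let $j$ be an action whose mean has the largest essential infimum, $b$, and let $I=\{i:\mu_i>b\}$. Since $\theta_j$ is atomless, $\theta_j>b$ almost surely, and $j\in I$.

Consider an action $i\notin I$ that has not yet been taken with positive probability. Given any on-path message, its expected reward is $\mu_i\le b$, which is strictly less than that of $j$. By induction on the date, no agent takes $i$ under any mechanism. (This is the explorability argument of KMP and of Sellke and Slivkins.) Welfare under commitment is therefore at most the first-best welfare with action set $I$.

If $|I|=1$, the claim is trivial. Otherwise the actions in $I$ satisfy Assumption 1, and we apply Theorem 11 to them. By the same comparison with $j$, no agent gains from an action outside $I$. □

## 5 Correlated Rewards

Independence was used in the proof of Theorem 11 only in Lemma 5 and in the second deviation of Lemma 9. Without that deviation we still obtain a constant-factor guarantee.

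**Theorem 14.** *Allow $D_1,\dots,D_K$ to be correlated. Suppose that $(\theta_1,\dots,\theta_K)$ has a density between $1/\kappa$ and $\kappa$ on $[0,1]^K$. For every $T$ and $\gamma$, the review game has a perfect Bayesian equilibrium with $L\le C(1+L^*)$, where $C$ depends only on the prior.*

**Proof.** Set $\Gamma=L^*+1$ in (3). It suffices to re-prove Lemma 5. Take
$$\Psi_i(h)=\bigl(E[\theta_i-\max_{j\ne i}\theta_j\mid h]\bigr)^+ .$$
Properties (1) and (2) follow from Jensen's inequality.

For (3), consider again the path on which $i$ receives ones and all other actions receive zeros. Given binary ratings, the posterior expectation of a nonnegative function of $\theta$ is within a factor $\kappa^2$ of its value under the uniform prior. Hence $m_h(i)\ge1/(2\kappa^2)$, while an action $j$ with $z$ zeros has $m_h(j)\le\kappa^2/(z+2)$. A greedy rule thus rates each $j\ne i$ at most $2\kappa^4$ times.

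With $N=\lceil3K\kappa^4\rceil$, action $i$ receives at least $K\kappa^4$ ones. At the end of the path,
$$E[1-\theta_i\mid h]\le\frac{\kappa^2}{K\kappa^4+2}<\frac1{K\kappa^2}\le E[1-\max_{j\ne i}\theta_j\mid h].$$
For the last inequality, note that under the uniform prior the other means remain independent and are stochastically smaller than uniform. So $\Psi_i>0$ on this path. There are finitely many such paths, each of positive probability, and (3) follows. □

## 6 Concluding Remarks

The equilibrium relies on the agents' indifference about reviewing. Agents who cared about later users might refuse to stay silent. In that case the schedule can be imposed by a filter that drops reviews before the platform sees them. Such a filter depends only on the date. It does not need to inspect the data or the platform's algorithm.

The schedule comes from a fixed-point theorem, and our constant is very large because of the factor $e^{4/\varepsilon}$ in (3). We do not know whether an efficient construction with a moderate constant exists, or whether the $\ln H$ term is necessary. It also remains open to characterize the correlated priors for which voluntary reviews can replace commitment.

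## A Appendix

**Proof of Lemma 2.** Take a deterministic policy that observes rewards and has loss at most $L^*+1/2$. For each action sequence $\mathbf a$ of length $j<T$, it specifies the next action as a Borel function $f_{\mathbf a}$ of the $j$ rewards. Let $P_{\mathbf a}$ be the law of those rewards when $\mathbf a$ is played nonadaptively.

Fix $\delta>0$. By inner regularity, there are compact sets $C_{\mathbf a,i}\subseteq f_{\mathbf a}^{-1}(i)$ whose union over $i$ has $P_{\mathbf a}$-measure at least $1-\delta$. For each $\mathbf a$ these sets are disjoint. Choose $k$ so large that, for every $\mathbf a$, they are more than $2/k$ apart in the maximum norm.

After the sequence $\mathbf a$, let the new policy choose the action $i$ whose set is closest to the vector of ratings. Run both policies on the same table of rewards. They agree as long as the reward vector lies in one of the compact sets. The probability that they ever disagree is thus at most $\delta$ times the number of sequences $\mathbf a$. For small $\delta$ this is at most $1/(2T)$, and the loss increases by at most $1/2$. □

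**Completion of the proof of Lemma 9.** Call a date $u\ge t$ *free* if $u\notin S$. Every free date yields a $k$-rating. As before, the deviating planner recommends a fixed leader of $h_t$ at the dates in $S_t$ and ignores those reviews. She uses the free dates as follows, stopping when they run out.

*Testing.* She rates each action $\nu$ times, at a loss of at most $K\nu$. If the free dates run out during testing, (4) with $K\nu+2$ in place of $\Gamma$ follows at once, so assume that they do not. Let $\hat\theta_i$ be the average rating of $i$, and let $\hat\imath$ maximize it. She *discards* each action with $\hat\theta_i<\hat\theta_{\hat\imath}-\varepsilon/4$ and *keeps* the others.

Let $\mathcal G$ consist of her pure strategy, her history before date $t$, and the test results. Given $\mathcal G$, the distributions $D_1,\dots,D_K$ are independent. For a kept action, put $\tilde D_i=D_i$. For a discarded action, she privately draws $\tilde D_i$ from the conditional law of $D_i$ given $\mathcal G$. Then $(\mathcal G,\tilde D)$ has the same law as $(\mathcal G,D)$. Write $\tilde\theta_i$ for the mean of $\tilde D_i$, and $\tilde\theta^*=\max_i\tilde\theta_i$.

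*Imitation.* She simulates her original policy at dates $u=t,\dots,T$, starting from its actual history before $t$ and without showing it the tests. Each simulated date uses the next free date. Let $\tilde A_u$ be the simulated action.

- If $\tilde A_u$ is kept, she recommends it and uses the real rating.
- If $\tilde A_u$ is discarded, she recommends $\hat\imath$ and generates a rating privately from $\tilde D_{\tilde A_u}$.

A private coin with probability $q_u$ decides whether the simulated policy sees the rating. If the free dates run out, we continue the simulation on paper for the analysis. The simulation is a run of the original policy under $\tilde D$, so
$$E[\tilde\theta^*-\tilde\theta_{\tilde A_u}]=d_u+s_u .\tag{5}$$

Call the tests *accurate* if $|\hat\theta_i-\theta_i|\le\varepsilon/8$ and $|\hat\theta_i-\tilde\theta_i|\le\varepsilon/8$ for all $i$. By Hoeffding's inequality and the equality of laws above, they are inaccurate with probability at most
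$$4Ke^{-\nu\varepsilon^2/32}\le2/H.$$
This event contributes at most 2 to the expected loss from imitation.

Suppose the tests are accurate. Every discarded action $i$ then has $\theta_i<\theta_{\hat\imath}$ and $\tilde\theta_i<\theta_{\hat\imath}$. Hence $\tilde\theta^*=\theta^*$. Every kept action has mean at least $\theta^*-\varepsilon/2$. The real loss incurred in carrying out simulated date $u$ is therefore at most
$$\min\{\tilde\theta^*-\tilde\theta_{\tilde A_u},\ \varepsilon/2\}.$$
That loss is incurred at a real date no earlier than $u$, so its weight is at most $\beta_u$.

Use the bound $\varepsilon/2$ when $u\in S_t$, and use (5) otherwise. The deviation's total expected loss from date $t$ on is at most
$$\Bigl(d_t+\frac\varepsilon2\Bigr)\sum_{u\in S_t}\beta_u+K\nu+2+\sum_{u\ge t,\ u\notin S}\beta_u(d_u+s_u).$$
By optimality this is at least $\sum_{u\ge t}\beta_u(d_u+s_u)$. Cancelling the terms with $u\notin S$ gives (4) with $K\nu+2$ in place of $\Gamma$. □
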